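# Small parameter limits for risk-sensitive control with redundant sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon risk-sensitive control problems with bounded costs, in which a signal directly excited by Gaussian state noise is read by sensors with independent additive errors. For one sensor, a large deviation principle for the error suffices to make the optimal cost converge to the value of the usual deterministic game. For two sensors it does not. We show that games with measurement penalties $k_S$, each a rate function vanishing only at the origin, can be the small noise limits for all groups $S$ of sensors if and only if $S\mapsto k_S(v)$ is totally balanced for every $v$. In particular, for every $r$ there is a noise with Gaussian rate function for which up to $r$ sensors give the Gaussian limit and $r+1$ sensors give the noiseless one.

## 1 Introduction

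When the noise is small and the risk parameter is correspondingly large, a risk-sensitive controller is expected to behave like a worst-case controller facing penalized disturbances. For partially observed systems this principle was put forward by Whittle [16]. James, Baras and Elliott [9] proved it in discrete time for Gaussian noise, and Albertini and Dai Pra [1] extended it to a large class of noises satisfying a Large Deviation Principle (LDP). The ergodic problem is treated in [2]; see [4] for recent work on path-dependent systems.

The limit game of [1] depends on the noises only through their rate functions. The hypotheses ask for more. The observation noise must have a density $\rho^\epsilon$ such that $\epsilon\log\rho^\epsilon$ obeys uniform bounds and is equicontinuous on compact sets ([1], Assumption B.2.c). These conditions serve to carry large deviations through conditioning, an operation studied in general in [17]. One may ask whether they matter for the optimal cost and, if so, which games can take the place of the usual one.

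We consider these questions for systems of the form

$$x_{n+1}=f_n(x_n,u_n,w_n),\qquad y_n^i=\beta_n(x_n)+v_n^i,\quad i\in S. \tag{1.1}$$

Here $S$ is a finite group of sensors, all reading the same signal $\beta_n(x_n)\in\mathbb R^d$. The noises are independent, with $w_n\sim N(0,\epsilon\,\mathrm{Id})$ and $v_n^i\sim\nu_i^\epsilon$. We assume throughout that the data are continuous, the control set is compact, the costs are bounded, and $w_n$ acts directly on every component of the signal (Assumption P in Section 4.1). The optimal cost is

$$J_S^\epsilon=\inf\ \epsilon\log\mathbb E\,e^{G/\epsilon},\qquad G=\sum_{n=0}^{N-1}g_n(x_n,u_n)+g_N(x_N), \tag{1.2}$$

where the infimum is over causal functions of the readings of $S$. We compare it with the game having one observation $y_n=\beta_n(x_n)+v_n$ and value

$$W(k)=\inf\ \sup_{w,v}\Big[G-\tfrac12\sum_{n=0}^{N-1}|w_n|^2-\sum_{n=1}^Nk(v_n)\Big]. \tag{1.3}$$

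For $r$ sensors with errors $N(0,\epsilon\,\mathrm{Id})$, the limit given by [1] is $W(r|v|^2/2)$.

Our results are as follows.

1. For one sensor, all conditions on the density can be dropped: an LDP with rate function $k$ implies $J^\epsilon\to W(k)$ (Theorem 1).
2. Let $k_S$ be rate functions vanishing only at the origin. There are noises such that $J^\epsilon_S\to W(k_S)$, for all groups and all systems as above, if and only if $S\mapsto k_S(v)$ is a totally balanced cooperative game for every $v$ (Theorem 2). For identical sensors with rate function $|v|^2/2$, the limits $W(\lambda_r|v|^2/2)$ can occur exactly when $\lambda_1=1$ and $\lambda_r/r$ is nondecreasing, with infinite values allowed.
3. Suppose there are finitely many sensors, their own rate functions are finite and continuous, and a bound on the oscillation of the costs is prescribed. Then all these limits already occur under Assumption B of [1] with only equicontinuity removed (Theorem 3).

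We treat the optimal cost from a deterministic initial state, and not the value function at later information vectors. We do not claim that every noise has a limit of the form (1.3).

The necessity of total balance has a relative in estimation theory. Kagan, Yu, Barron and Madiman [10, Theorems 3 and 4] proved inequalities of this kind for the inverse variances of Pitman estimators, and deduced monotonicity in the sample size. Madiman [12] reads many such inequalities as statements about cooperative games. Large deviation limits of statistical decision problems were developed in [13]. Our necessity proof uses Finner's inequality [7] where [10] uses a variance drop lemma.

The main part of Theorem 2 is the converse, for which we know no precedent. It borrows the description of totally balanced games by additive ones [3, 15, 11], Sidon sets [6], and masking ideas from secret sharing and conditional disclosure [14, 8]. There is no dealer or shared randomness here, since the sensors are independent. The unknown signal plays the part of their common pad.

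Section 2 collects definitions and three lemmas. Section 3 constructs the noises. Section 4 contains the main results, and Section 5 treats bounded logarithmic densities. A Laplace estimate for one sensor is proved in the Appendix.

## 2 Preliminary notions

The dimension $d\ge1$ is fixed throughout.

**Definition 2.1** A *rate function* is a lower semicontinuous map $k:\mathbb R^d\to[0,\infty]$ with compact level sets and minimum zero. We denote by $\mathcal K$ the class of rate functions that vanish only at the origin. It contains the function $k_\infty$ that equals $0$ at the origin and $+\infty$ elsewhere.

Measures $\mu^\epsilon$ of mass at most one satisfy the *lower bound* with rate $k$ if

$$\liminf_{\epsilon\to0}\epsilon\log\mu^\epsilon(O)\ge-\inf_Ok\quad\text{for every open }O.$$

They satisfy the *upper bound with rate $k$ up to level $C\in[0,\infty]$* if

$$\limsup_{\epsilon\to0}\epsilon\log\mu^\epsilon(F)\le-\min\big(C,\inf_Fk\big)\quad\text{for every closed }F.$$

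For probability measures, the LDP is the conjunction of the two bounds with $C=\infty$.

If $F^\delta$ is the closed $\delta$-neighborhood of a closed set $F$, then ([5], Lemma 4.1.6)

$$\lim_{\delta\to0}\ \inf_{F^\delta}k=\inf_Fk. \tag{2.1}$$

The set $I$ of sensors is either $\{1,\dots,|I|\}$ or the set of all positive integers. A *group* is a finite nonempty subset of $I$. For $b\in\mathbb R^d$, we write $b\mathbf 1$ for the vector, indexed by a group, whose entries all equal $b$.

**Definition 2.2** A *packing* of a group $S$ is a family of weights $\alpha_T\ge0$, indexed by the groups $T\subset S$, such that $\sum_{T\ni i}\alpha_T\le1$ for every $i\in S$. A function $\lambda$ from groups to $[0,\infty]$ is *totally balanced* if

$$\sum_{T\subset S}\alpha_T\lambda(T)\le\lambda(S)$$

for every group $S$ and every packing of $S$. We use the convention $0\cdot\infty=0$.

**Lemma 2.3** ([3, 15]) *If $\lambda$ is totally balanced and $\lambda(S)<\infty$, there are numbers $a_j\ge0$, $j\in S$, such that*

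$$\sum_{j\in S}a_j=\lambda(S),\qquad\sum_{j\in T}a_j\ge\lambda(T)\quad\text{for all groups }T\subset S.$$

*Proof.* A packing with a single unit weight shows that $\lambda(T)\le\lambda(S)<\infty$. The maximum of $\sum\alpha_T\lambda(T)$ over all packings is $\lambda(S)$. Take for $a$ an optimal solution of the dual linear program. ∎

**Lemma 2.4** (Finner [7]) *Consider finitely many independent random elements, and nonnegative random variables $F_1,\dots,F_p$, each a function of some of these elements. Let $\alpha_1,\dots,\alpha_p>0$. Suppose that, for each element, the weights $\alpha_l$ of the $F_l$ that use it sum to at most one. Then*

$$\mathbb E\prod_lF_l^{\alpha_l}\le\prod_l(\mathbb EF_l)^{\alpha_l}.$$

**Lemma 2.5** *For $m\in\{1,\dots,Q\}$ let $\chi(m)=m+2Qm^2$. Then $1\le\chi(m)\le3Q^3$. If $m\ne m'$, the number $\chi(m)-\chi(m')$ determines the ordered pair $(m,m')$.*

*Proof.* The difference equals $(m-m')(1+2Q(m+m'))$. Its residue modulo $2Q$ determines $m-m'$, because $0<|m-m'|<Q$. Dividing by $m-m'$ then gives $m+m'$. ∎

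We call the numbers $\chi(m)-\chi(m')$ with $m\neq m'$ *legible*. They are nonzero, and there are fewer than $Q^2$ of them.

## 3 Propagation of large deviations to groups of sensors

In this section we fix $C\in(0,\infty]$ and functions $k_S\in\mathcal K$ such that

$$S\mapsto k_S(\xi)\ \text{ is totally balanced for every }\xi\in\mathbb R^d. \tag{3.1}$$

The idea of the construction is the following. Each sensor guesses which group is in use, which error the whole group will make, and which place it occupies in that group. It writes its guess in remote digits of its error. If the guesses are inconsistent, the differences between the readings disclose the errors. If they are consistent, the common error can stay hidden. We choose the probabilities so that, for the group $S$, a consistent guess of the error $\xi$ has exponential cost $k_S(\xi)$.

**Symmetries.** Write $i\sim j$ if exchanging $i$ and $j$ leaves the family $(k_S)$ unchanged. This is an equivalence relation. If $(j_i)_{i\in T}$ are distinct and $j_i\sim i$, then $T$ and $\{j_i:i\in T\}$ have the same number of elements in each class. One is therefore carried to the other by such exchanges, and

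$$k_{\{j_i:\,i\in T\}}=k_T. \tag{3.2}$$

**Plans and types.** Choose a countable set $\mathcal E\subset\mathbb R^d$, containing $0$, such that $\inf_{O\cap\mathcal E}k_S=\inf_Ok_S$ for every group $S$ and every open $O$. It suffices to collect minimizing sequences for all groups and all rational balls.

A *plan* is a pair $(S,\xi)$ with $\xi\in\mathcal E$ and $k_S(\xi)<\infty$. We number the plans $1,2,\dots$ once and for all. A *type* is a triple $(S,\xi,j)$, where $(S,\xi)$ is a plan and $j\in S$. We call $j$ its *role*. By Lemma 2.3 there are numbers $a(S,\xi,j)\ge0$ with

$$\sum_{j\in S}a(S,\xi,j)=k_S(\xi),\qquad\sum_{j\in T}a(S,\xi,j)\ge k_T(\xi)\quad(T\subset S). \tag{3.3}$$

For small $\epsilon$, put

$$K=\lceil\log(1/\epsilon)\rceil,\qquad L=\min(K,|I|),\qquad q=\begin{cases}\lceil e^{C/\epsilon}\rceil&\text{if }C<\infty,\\ \lceil e^{1/\epsilon^2}\rceil&\text{if }C=\infty,\end{cases}$$

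and set $Q=Kq$, $R=3Q^3$, $M=8R$. A plan $(S,\xi)$ and its types are *active* if the number of the plan is at most $K$ and $S\subset\{1,\dots,L\}$. There are at most $K^2$ active types, and every type is active when $\epsilon$ is small enough.

**The noise.** Each sensor $i$ makes the following draws, independently of the other sensors.

a) It draws an active type $t_i=(S_i,\xi_i,j_i)$ among those with $j_i\sim i$, with probability proportional to $e^{-a(t_i)/\epsilon}$. Let $p_i$ be the number of its plan.

b) It draws $\omega_i$ uniformly from $\{0,\dots,q-1\}$. It then forms digits $h_{i,0},\dots,h_{i,L}$, starting with the two *code words*

$$h_{i,0}=\chi(p_i),\qquad h_{i,j_i}=\chi(p_i+K\omega_i).$$

The other digits, called *masks*, are independent and uniform on $\{1,\dots,2R\}$.

c) It draws an independent standard Gaussian vector $\zeta_i\in\mathbb R^d$.

Let $[\xi]\in\epsilon\mathbb Z^d$ be obtained by rounding each coordinate of $\xi$ down, and let $e_1$ be the first basis vector. We define $\nu_i^\epsilon$ as the law of

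$$v^i=[\xi_i]+\epsilon\Big(\sum_{l=0}^Lh_{i,l}M^{-l-1}\Big)e_1+\epsilon M^{-L-2}\zeta_i. \tag{3.4}$$

This is a finite mixture of nondegenerate Gaussian laws, and it depends on $i$ only through its class. If $\epsilon$ is too large for the construction to make sense for this class, we use a standard Gaussian law.

For small $\epsilon$ the type $(\{i\},0,i)$ is active and has weight one. The normalizing constant in a) then lies in $[1,K^2]$, so every type $t$ allowed in a) satisfies

$$K^{-2}e^{-a(t)/\epsilon}\le P(t_i=t)\le e^{-a(t)/\epsilon}. \tag{3.5}$$

The sum in (3.4) is less than $1/3$. With $\delta_\epsilon=(\sqrt d+1)\epsilon$ we therefore have

$$|v^i-\xi_i|\le\delta_\epsilon\quad\text{whenever }|\zeta_i|\le M/5. \tag{3.6}$$

Moreover $\epsilon\log P(|\zeta_i|>M/5)\to-\infty$, because $\epsilon M^2\to\infty$.

**Proposition 3.1** (Estimation) *For every group $T$ there are Borel maps $\hat b^\epsilon:(\mathbb R^d)^T\to\mathbb R^d$ with the following properties. They satisfy $\hat b^\epsilon(y+b\mathbf 1)=\hat b^\epsilon(y)+b$, and the laws of $\hat b^\epsilon(v^T)$, where $v^T=(v^i)_{i\in T}$, satisfy the upper bound with rate $k_T$ up to level $C$.*

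*Proof.* Let $y^i=b+v^i$, and suppose that $|\zeta_i|\le M/5$ for all $i\in T$. The first coordinate of $M^{L+1}(y^i-y^{i'})/\epsilon$ is within $2/5$ of an integer of the form

$$M^{L+1}z+\sum_{l=0}^L(h_{i,l}-h_{i',l})M^{L-l},\qquad z\in\mathbb Z.$$

We have $|h_{i,l}-h_{i',l}|<M/2$. Rounding, and expanding in base $M$ with digits in $[-M/2,M/2)$, therefore recovers all the differences $h_{i,l}-h_{i',l}$.

Fix $i_0\in T$. The estimator carries out this computation for all pairs $i\ne i'$ in $T$. If it finds legible differences, it takes the first in a fixed order. Say that this is $\chi(m)-\chi(m')$, obtained from the pair $(i,i')$. It looks up the plan $(S,\xi)$ whose number is in $\{1,\dots,K\}$ and is congruent to $m$ modulo $K$, and returns $y^i-\xi$. If there is no legible difference, or no such plan, it returns $y^{i_0}$. The choice depends only on differences of readings, so the estimator commutes with translations.

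Let $\mathcal B$ be the event that one of the following happens within $T$:

- some $|\zeta_i|$ exceeds $M/5$;
- a difference $h_{i,l}-h_{i',l}$ involving a mask is legible;
- two sensors draw the same $\omega$.

A given difference involving a mask is legible with probability at most $Q^2/(2R)\le1/q$. The last two events thus have total probability at most $|T|^2(L+2)/q$, and

$$\limsup_{\epsilon\to0}\epsilon\log P(\mathcal B)\le-C.$$

Suppose that $\mathcal B$ does not occur. If a legible difference is found, it is a difference of two code words. By Lemma 2.5 the estimator then finds the true plan of sensor $i$, and $|\hat b^\epsilon(v^T)|\le\delta_\epsilon$ by (3.6).

If no difference is legible, the digits $h_{i,0}$ show that all sensors have the same plan $(S,\xi)$. Their roles are distinct, since two sensors with the same role $l$ would write different code words in position $l$. In this case $|\hat b^\epsilon(v^T)-\xi|\le\delta_\epsilon$. By (3.5), (3.3) and (3.2), each such assignment of types has probability at most

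$$\exp\Big(-\epsilon^{-1}\sum_{i\in T}a(S,\xi,j_i)\Big)\le e^{-k_T(\xi)/\epsilon}.$$

There are at most $K^{2|T|}$ assignments, and $k_T(0)=0$. Hence, for closed $F$,

$$P\big(\hat b^\epsilon(v^T)\in F\big)\le P(\mathcal B)+\big(1+K^{2|T|}\big)\exp\Big(-\epsilon^{-1}\inf_{F^{\delta_\epsilon}}k_T\Big).$$

The conclusion follows from (2.1) and $\epsilon\log K\to0$. ∎

**Proposition 3.2** (Masking) *For every group $S$ there are measures $\mu^\epsilon$ on $\mathbb R^d$ of mass at most one, and probability measures $\kappa^\epsilon$ on $(\mathbb R^d)^S$, such that:*

*i) the $\mu^\epsilon$ satisfy the lower bound with rate $k_S$;*

*ii) for small $\epsilon$, the law of $v^S$ dominates the image of $\mu^\epsilon\otimes\kappa^\epsilon$ under $(V,D)\mapsto V\mathbf 1+D$.*

*Proof.* Let $(S,\xi)$ be an active plan, with number $p$. Let $\mathcal A_\xi$ be the event that $t_i=(S,\xi,i)$ for all $i\in S$, and that

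$$1\le h_{i,l}-h_{l,l}\le R\quad\text{for all distinct }i,l\in S. \tag{3.7}$$

These events are disjoint for different $\xi$.

Condition on these types and on the code words $h_{l,l}\in\{1,\dots,R\}$. The digits $h_{i,l}$ in (3.7) are independent masks. Each condition in (3.7) thus has probability $1/2$. Given that all of them hold, the differences are independent and uniform on $\{1,\dots,R\}$, whatever the code words are. By (3.5) and (3.3),

$$P(\mathcal A_\xi)\ge2^{-|S|^2}K^{-2|S|}e^{-k_S(\xi)/\epsilon}. \tag{3.8}$$

On $\mathcal A_\xi$ we can write $v^i=V+D^i$, where

$$V=[\xi]+\epsilon\Big(\chi(p)M^{-1}+\sum_{l\in S}h_{l,l}M^{-l-1}\Big)e_1,$$

$$D^i=\epsilon\Big(\sum_{l\in S}(h_{i,l}-h_{l,l})M^{-l-1}+\sum_{1\le l\le L,\ l\notin S}h_{i,l}M^{-l-1}\Big)e_1+\epsilon M^{-L-2}\zeta_i.$$

The digits in the last sum are all masks. Hence, conditionally on $\mathcal A_\xi$, the vector $D=(D^i)_{i\in S}$ is independent of $V$, and its law $\kappa^\epsilon$ does not depend on $\xi$. The measure

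$$\mu^\epsilon(\cdot)=\sum_\xi P\big(\mathcal A_\xi\cap\{V\in\cdot\}\big)$$

therefore satisfies ii).

Let $O$ be open, and let $\xi\in O\cap\mathcal E$ with $k_S(\xi)<\infty$. On $\mathcal A_\xi$ we have $|V-\xi|\le\delta_\epsilon$, so $\mu^\epsilon(O)\ge P(\mathcal A_\xi)$ for small $\epsilon$. Now i) follows from (3.8) and the choice of $\mathcal E$. ∎

**Proposition 3.3** (Marginals) *The family $\nu_i^\epsilon$ is exponentially tight and satisfies the LDP with rate function $k_{\{i\}}$.*

*Proof.* For $T=\{i\}$ the estimator of Proposition 3.1 is the identity, and $\mathcal B$ reduces to $\{|\zeta_i|>M/5\}$. That proof then gives the upper bound up to level $\infty$. Exponential tightness follows, since the level sets of $k_{\{i\}}$ are bounded. The lower bound follows from (3.5) and (3.6), applied to the types $(\{i\},\xi,i)$. ∎

## 4 The small parameter limit for redundant sensors

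### 4.1 The model

We call *plant* a system (1.1) with cost $G$, horizon $N$ and deterministic initial state that satisfies the following conditions.

**ASSUMPTION P**

1. The state space $\mathcal X$ is a metric space, and the control set $U$ is a compact metric space.
2. The noises $w_n=(w_n',w_n'')\in\mathbb R^d\times\mathbb R^{d'}$, $d'\ge0$, are independent with law $N(0,\epsilon\,\mathrm{Id})$.
3. The maps $f_n$ and $\beta_n$ are continuous. The costs $g_n$ are bounded and continuous.
4. There are continuous maps $A_n$ and $\Sigma_n$, with values in $\mathbb R^d$ and in the invertible $d\times d$ matrices respectively, such that

$$\beta_{n+1}(f_n(x,u,w))=A_n(x,u,w'')+\Sigma_n(x,u,w'')\,w'. \tag{4.1}$$

For example, let $x_{n+1}=F_n(x_n,u_n)+Bw_n$ and $\beta_n(x)=Hx$, with $F_n$ continuous and $HB$ of rank $d$. Then (4.1) holds after an orthogonal change of noise coordinates.

We write $b_n=\beta_n(x_n)$. The errors $v_n^i\sim\nu_i^\epsilon$, $n=1,\dots,N$, are independent of one another and of $w$. A *strategy* $\gamma$ chooses a constant $u_0$, and chooses $u_n$ as a Borel function of the available readings at times $1,\dots,n$. The infima in (1.2) and (1.3) are over strategies.

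Put $\overline G=\sum_n\sup g_n$ and $\underline G=\sum_n\inf g_n$. For every rate function $k$ we have $\underline G\le W(k)\le\overline G$. The game with $k=k_\infty$ has noiseless observations, and it is completely observed when $\beta_n(x)=x$.

### 4.2 One sensor

Let $\mu$ be a measure on $\mathbb R^d$ of mass at most one, and let $\gamma$ be a strategy for one sensor. Define

$$Z^\epsilon(\gamma,\mu)=\int\mathbb E_w\big[e^{G/\epsilon}\big]\,\mu^{\otimes N}(dv),$$

where $\gamma$ is fed with $y_n=b_n+v_n$. The next result is proved in the Appendix.

**Proposition 4.1** *Fix a plant and a rate function $k$.*

*i) If $\mu^\epsilon$ satisfies the lower bound with rate $k$, then $\liminf_{\epsilon\to0}\inf_\gamma\epsilon\log Z^\epsilon(\gamma,\mu^\epsilon)\ge W(k)$.*

*ii) If $\mu^\epsilon$ satisfies the upper bound with rate $k$ up to a level $C\ge\overline G-\underline G$, then $\limsup_{\epsilon\to0}\inf_\gamma\epsilon\log Z^\epsilon(\gamma,\mu^\epsilon)\le W(k)$.*

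The two parts together give the following.

**Theorem 1** *If $\nu_i^\epsilon$ satisfies an LDP with rate function $k$, then $J_{\{i\}}^\epsilon\to W(k)$ for every plant.*

The error may be discrete, bounded or identically zero. Regularity of the state noise makes up for the missing regularity of the observation noise.

### 4.3 Small parameter limit

We can now state the main result.

**Theorem 2** *Let $k_S\in\mathcal K$ be given for every group $S$. The following are equivalent.*

*a) There are families of probability measures $\nu_i^\epsilon$, $i\in I$, such that $J_S^\epsilon\to W(k_S)$ as $\epsilon\to0$, for every group $S$ and every plant.*

*b) For every $\xi\in\mathbb R^d$, the function $S\mapsto k_S(\xi)$ is totally balanced.*

*If b) holds, the $\nu_i^\epsilon$ can be chosen to be finite mixtures of nondegenerate Gaussian laws that satisfy the LDP with rate function $k_{\{i\}}$. They can be chosen so that, in addition, $\nu_i^\epsilon=\nu_j^\epsilon$ whenever exchanging $i$ and $j$ leaves $(k_S)$ unchanged.*

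Necessity rests on the following lower bound, whose proof closes this subsection. It makes no assumption on the laws of the errors.

**Proposition 4.2** *Let $(\alpha_T)$ be a packing of $S$, and let $k,k_T\in\mathcal K$. Suppose that, for every plant,*

$$\limsup_{\epsilon\to0}J_T^\epsilon\le W(k_T)\quad\text{whenever }\alpha_T>0,\qquad\liminf_{\epsilon\to0}J_S^\epsilon\ge W(k).$$

*Then $k\ge\sum_T\alpha_Tk_T$.*

*Proof of Theorem 2.* Proposition 4.2 shows that a) implies b). Assume b), and take the noises of Section 3 with $C=\infty$. The additional properties follow from the construction and Proposition 3.3.

Fix a plant and a group $S$. The group can apply a one-sensor strategy to $\hat b^\epsilon(y_n^S)=b_n+\hat b^\epsilon(v_n^S)$. Propositions 3.1 and 4.1 ii) then give $\limsup J_S^\epsilon\le W(k_S)$.

Conversely, let $\gamma$ be any strategy for $S$. For fixed $D=(D_1,\dots,D_N)$, let $\gamma^D$ be the one-sensor strategy that feeds $y_n\mathbf 1+D_n$ to $\gamma$. Applying Proposition 3.2 ii) at each time, we obtain

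$$\mathbb E\,e^{G/\epsilon}\ge\int Z^\epsilon(\gamma^D,\mu^\epsilon)\,(\kappa^\epsilon)^{\otimes N}(dD)\ge\inf_{\gamma'}Z^\epsilon(\gamma',\mu^\epsilon).$$

Propositions 3.2 i) and 4.1 i) now give $\liminf J_S^\epsilon\ge W(k_S)$. ∎

To prove Proposition 4.2 we use plants that pose a testing problem. Let $B_\eta$ be the closed ball of radius $\eta$ about the origin. Fix $\xi\ne0$, and a continuous function $\tau$ with $1_{B_1}\le\tau\le1_{B_2}$. For $\eta,c,\theta>0$, the plant $\Pi(\eta,c,\theta)$ has

$$N=2,\quad\mathcal X=\mathbb R^d,\quad x_{n+1}=w_n,\quad\beta_n(x)=x,\quad U=\{0,1\},\quad g_0=g_2=0,$$

$$g_1(x,1)=\tau\Big(\frac x\eta\Big)\Big(\frac{|x|^2}2+c\Big),\qquad g_1(x,0)=\tau\Big(\frac{x+\xi}\eta\Big)\Big(\frac{|x|^2}2+\theta\Big).$$

**Lemma 4.3** *Let $k\in\mathcal K$. For the plant $\Pi(\eta,c,\theta)$:*

*i) $W(k)\ge\min(c,\theta-k(\xi))$;*

*ii) if $\theta<k(\xi)$, then $W(k)\le0$ for all sufficiently small $c$ and $\eta$.*

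*Proof.* Both $(x_1,v_1)=(0,0)$ and $(x_1,v_1)=(-\xi,\xi)$ produce $y_1=0$. Take $w_1=v_2=0$. If the strategy answers $u_1=1$, the first choice yields $c$. If it answers $u_1=0$, the second yields $\theta-k(\xi)$. This proves i).

For ii), choose $\delta>0$ such that $k>\theta$ on $\xi+B_{2\delta}$. Let $\eta\le\delta/4$, and let $c\le\inf_{|v|\ge\delta/2}k(v)$; this infimum is positive because $k\in\mathcal K$. Use $u_1=0$ exactly when $|y_1|\le\delta$. There are three cases.

- If $g_1>0$ and $u_1=1$, then $|v_1|\ge\delta/2$, and the payoff is at most $c-k(v_1)\le0$.
- If $g_1>0$ and $u_1=0$, then $|v_1-\xi|\le2\delta$, and the payoff is at most $\theta-k(v_1)<0$.
- If $g_1=0$, the payoff is nonpositive. ∎

**Remark 4.4** If $k(\xi)<k'(\xi)$, Lemma 4.3 provides a plant with $W(k')\le0<W(k)$. Thus the values $W(k)$ determine $k\in\mathcal K$, and different families in Theorem 2 give different limits.

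*Proof of Proposition 4.2.* Fix $\xi\ne0$, and let $\mathcal T=\{T:\alpha_T>0\}$, which we may assume nonempty. Choose $0<\theta_T<k_T(\xi)$ for $T\in\mathcal T$, and put $\theta=\sum\alpha_T\theta_T$. Take $c$ and $\eta$ so small that Lemma 4.3 ii) applies to every pair $(k_T,\theta_T)$.

By hypothesis, each $T\in\mathcal T$ has strategies for $\Pi(\eta,c,\theta_T)$ with $\mathbb Ee^{G/\epsilon}\le e^{o(1)/\epsilon}$. Let $\Gamma_T^\epsilon$ be the set of readings for which they choose $u_1=0$. Where $\tau=1$, the term $|x|^2/2$ in the cost cancels the exponent of the Gaussian density of $x_1$. Therefore

$$\int_{B_\eta}P(x\mathbf 1+v^T\notin\Gamma_T^\epsilon)\,dx\le e^{-(c-o(1))/\epsilon},\qquad\int_{B_\eta}P((x-\xi)\mathbf 1+v^T\in\Gamma_T^\epsilon)\,dx\le e^{-(\theta_T-o(1))/\epsilon}.$$

We turn these averaged bounds into pointwise ones by a random shift. Let $s_T$, $T\in\mathcal T$, be uniform on $B_{\eta/2}$, independent of one another and of the noises. Uniformly in $x\in B_{\eta/2}$, we have

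$$P((x+s_T)\mathbf 1+v^T\notin\Gamma_T^\epsilon)\le e^{-(c-o(1))/\epsilon}, \tag{4.2}$$

$$P((x-\xi+s_T)\mathbf 1+v^T\in\Gamma_T^\epsilon)\le e^{-(\theta_T-o(1))/\epsilon}. \tag{4.3}$$

Now let the group $S$ control $\Pi(\eta/4,c,\theta)$. It chooses $u_1=0$ exactly when $y_1^T+s_T\mathbf 1\in\Gamma_T^\epsilon$ for all $T\in\mathcal T$. For $x\in B_{\eta/2}$, (4.2) and a union bound give

$$P(u_1=1\mid x_1=x)\le e^{-(c-o(1))/\epsilon}.$$

Apply Lemma 2.4 to the indicators of the events in (4.3). Each $v^i$ has total weight at most one, and $s_T$ has weight $\alpha_T\le1$. Hence

$$P(u_1=0\mid x_1=x-\xi)\le e^{-(\theta-o(1))/\epsilon}.$$

It follows that

$$\mathbb Ee^{G/\epsilon}\le1+(2\pi\epsilon)^{-d/2}\int_{B_{\eta/2}}\Big[e^{c/\epsilon}P(u_1=1\mid x_1=x)+e^{\theta/\epsilon}P(u_1=0\mid x_1=x-\xi)\Big]dx\le e^{o(1)/\epsilon}.$$

For each $\epsilon$, some fixed value of the shifts does at least as well as their average. Thus $\limsup J_S^\epsilon\le0$ for this plant, and so $W(k)\le0$. Lemma 4.3 i) gives $\theta\le k(\xi)$. To conclude, let $\theta_T\uparrow k_T(\xi)$. At $\xi=0$ there is nothing to prove. ∎

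### 4.4 Interpretation for Gaussian rate functions

For $\lambda\in(0,\infty]$ write $W_\lambda=W(\lambda|v|^2/2)$, with $W_\infty=W(k_\infty)$. We regard $\lambda$ as the precision of the observation in the limit game.

For $r$ sensors with rate function $|v|^2/2$, the game of [1] has penalty $\frac12\sum_i|v^i|^2$. Its value is $W_r$. Indeed, the controller can use only the mean reading, and $\sum_i|v^i|^2\ge r|\bar v|^2$, where $\bar v$ is the mean error. Conversely, the opponent can make all the errors equal.

**Corollary 4.5** *Let $\lambda_1,\lambda_2,\ldots\in(0,\infty]$. The following are equivalent.*

*a) There is a family $\nu^\epsilon$, satisfying the LDP with rate function $|v|^2/2$, such that for every $r$ and every plant the optimal cost with $r$ independent sensors of law $\nu^\epsilon$ converges to $W_{\lambda_r}$.*

*b) $1=\lambda_1\le\lambda_2/2\le\lambda_3/3\le\cdots$.*

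*Proof.* Assume a). Theorem 1 and Remark 4.4 give $\lambda_1=1$. In a group of size $r+1$, give weight $1/r$ to each subgroup of size $r$. Theorem 2 then gives $\lambda_{r+1}\ge(r+1)\lambda_r/r$.

Assume b). For a packing of a group of size $r$,

$$\sum_T\alpha_T\lambda_{|T|}\le\frac{\lambda_r}r\sum_T\alpha_T|T|\le\lambda_r.$$

Theorem 2 applies to $k_S=\lambda_{|S|}|v|^2/2$, and all sensors are interchangeable. ∎

**Example 4.6**

1. Fix $r_0\ge1$. Take $\lambda_r=r$ for $r\le r_0$, and $\lambda_r=\infty$ for $r>r_0$. Up to $r_0$ copies of the resulting sensor give the same limit as Gaussian sensors, for every plant. One more copy gives the noiseless game. Validity of the usual limit with $r_0$ sensors thus does not imply its validity with $r_0+1$.

2. Let $\mathcal S$ be any family of groups that is closed under taking larger groups and contains no singleton. The function equal to $\infty$ on $\mathcal S$, and to $|S|$ elsewhere, is totally balanced. Hence there are sensors, each with rate function $|v|^2/2$, for which the groups in $\mathcal S$ reach the noiseless game and all other groups have the Gaussian limit.

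3. On four sensors, let $\lambda(S)=|S|+\min(|S\cap\{1,2\}|,|S\cap\{3,4\}|)$. This is a minimum of additive functions, so it is totally balanced. Sensor 3 adds precision 2 to the group $\{1\}$, but only precision 1 to the group $\{1,4\}$. The limit precisions therefore need not be supermodular.

## 5 The case of bounded logarithmic densities

The noises used for Theorem 2 have very narrow peaks. We now show that, for finitely many sensors and a prescribed range of costs, the density bounds required in [1] can be kept.

**Theorem 3** *Let $I$ be finite and $0<C<\infty$. Suppose that the functions $k_S\in\mathcal K$ satisfy condition b) of Theorem 2, and that each $k_{\{i\}}$ is finite and continuous. Then there are families $\tilde\nu_i^\epsilon$ with the following properties.*

*i) They are exponentially tight and satisfy the LDP with rate function $k_{\{i\}}$.*

*ii) They have positive continuous densities $\rho_i^\epsilon$. Uniformly for small $\epsilon$, the functions $\epsilon\log\rho_i^\epsilon$ are bounded above on $\mathbb R^d$ and bounded below on each compact set.*

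*iii) $J_S^\epsilon\to W(k_S)$ for every group $S$ and every plant with $\overline G-\underline G\le C$.*

*Proof.* Take the noises of Section 3 for this $C$. Let $\pi_i^\epsilon$ be the probability density proportional to $\exp(-k_{\{i\}}(v)/\epsilon-|v|)$. By continuity of $k_{\{i\}}$ at $0$, its normalizing constant is $e^{o(1)/\epsilon}$. Hence it satisfies the upper bound with rate $k_{\{i\}}$ up to level $\infty$. Put

$$\tilde\nu_i^\epsilon(dv)=(1-q^{-1})\,\nu_i^\epsilon(dv)+q^{-1}\pi_i^\epsilon(v)\,dv.$$

Property i) follows from Proposition 3.3.

The density of $\nu_i^\epsilon$ is at most $(M^{L+2}/\epsilon)^d$. Since $L\le|I|$ and $\epsilon\log M\to3C$, this gives the upper bound in ii). The second component gives $\epsilon\log\rho_i^\epsilon\ge-C-k_{\{i\}}-o(1)$, uniformly on compact sets.

In Proposition 3.1, add to $\mathcal B$ the event that some sensor uses the second component. Its probability is at most $|T|/q$, so the conclusion is unchanged. In Proposition 3.2, multiply $\mu^\epsilon$ by $(1-q^{-1})^{|S|}$, which does not affect the lower bound. The proof of Theorem 2 now gives iii), since Proposition 4.1 ii) needs the upper bound only up to level $\overline G-\underline G$. ∎

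Properties i) and ii) pass to the product law of any group. For small $\epsilon$ these models thus satisfy every part of Assumption B of [1] except the equicontinuity in B.2.c.

**Remark 5.1** Equicontinuity therefore cannot be deleted from that assumption. Take two sensors, with $k_{\{1\}}=k_{\{2\}}=|v|^2/2$ and $k_{\{1,2\}}=k_\infty$. Consider the plant $\Pi(\eta,c,2|\xi|^2)$, with $\xi$, $\eta$ and $c$ small enough that $\overline G-\underline G\le C$ and Lemma 4.3 ii) applies. The optimal cost converges to $W_\infty\le0$. The game of [1] has value $W_2\ge\min(c,|\xi|^2)>0$.

## 6 Appendix: proof of Proposition 4.1

### 6.1 A change of variables

Write $u=(u_0,\dots,u_{N-1})$, $b=(b_1,\dots,b_N)$ and $z=(w_0'',\dots,w_{N-1}'')$. Put $\bar k(v)=\sum_nk(v_n)$ and $W=W(k)$.

By (4.1), for fixed $u$ the map $w\mapsto(b,z)$ is a bijection. Its inverse is computed recursively from $w_n'=\Sigma_n^{-1}(b_{n+1}-A_n)$. Both maps are jointly continuous in their argument and in $u$. Hence

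$$\Lambda=G-\tfrac12|w|^2,\qquad\Delta=\prod_n|\det\Sigma_n|^{-1}$$

are continuous functions of $(b,z,u)$. We have $\Delta>0$ and $\Lambda\le\overline G$. Since $U$ is compact, the sets $\{\Lambda\ge-t\}$ are compact.

Fix a strategy $\gamma$ and the errors $v$. Given the past and $w_n''$, the signal $b_{n+1}$ is Gaussian with mean $A_n$ and covariance $\epsilon\Sigma_n\Sigma_n^{\mathsf T}$. Multiplying the conditional densities and substituting $y=b+v$, we obtain

$$Z^\epsilon(\gamma,\mu^\epsilon)=\int H^\epsilon(y,\gamma(y))\,dy, \tag{6.1}$$

$$H^\epsilon(y,u)=(2\pi\epsilon)^{-N(d+d')/2}\iint\big(\Delta e^{\Lambda/\epsilon}\big)(y-v,z,u)\,dz\,(\mu^\epsilon)^{\otimes N}(dv).$$

For fixed $\gamma$, the map $(w,v)\mapsto(y,z,v)$ is also a bijection, by causality. Therefore

$$W=\inf_\gamma\sup_y\Phi(y,\gamma(y)),\qquad\Phi(y,u)=\sup_{v,z}\big[\Lambda(y-v,z,u)-\bar k(v)\big]. \tag{6.2}$$

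Choosing for $v$ a zero of $\bar k$, and $z=0$, shows that $\Phi$ is bounded below on compact sets. For $(y,u)$ in a compact set, the supremum defining $\Phi$ can thus be restricted to a fixed compact set of $(v,z)$ on which $\bar k$ is bounded. It follows that the supremum is attained. It also follows that $\Phi$ is continuous, being locally a supremum of equicontinuous functions.

If $\Phi(y,u)\ge-t$, then at a maximizer $\Lambda\ge-t$ and $\bar k(v)\le\overline G+t$. This bounds both $y-v$ and $v$. Hence the sets $\{\Phi\ge-t\}$ are compact.

### 6.2 Proof of i)

Fix $\delta\in(0,1)$. We first show that, for small $\epsilon$,

$$H^\epsilon(y,u)\ge e^{(\Phi(y,u)-3\delta)/\epsilon}\quad\text{on the compact set }\{\Phi\ge W-1\}. \tag{6.3}$$

The corresponding maximizers $(v^*,z^*)$ lie in a compact set. Cover the possible $v^*$ by finitely many products $O$ of open balls of a small radius $\varrho$. Choose $\varrho$ so that $\Lambda(y-v,z,u)$ is within $\delta$ of its value at $(v^*,z^*)$ whenever $v$ and $v^*$ lie in the same $O$ and $|z-z^*|\le\varrho$.

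There are finitely many sets $O$. The lower bound therefore gives, for all small $\epsilon$ and uniformly in $v^*\in O$,

$$(\mu^\epsilon)^{\otimes N}(O)\ge e^{-(\bar k(v^*)+\delta)/\epsilon}.$$

Integrating over $O\times\{|z-z^*|\le\varrho\}$, where $\Delta$ is bounded away from zero, gives (6.3).

Next, put $\Phi_N=\max(\Phi,W-1)$. This function is continuous and constant outside a compact set, so it is uniformly continuous. Define backwards

$$\Phi_n(y_1,\dots,y_n,u_0,\dots,u_{n-1})=\min_{u_n}\sup_{y_{n+1}}\Phi_{n+1}.$$

All the $\Phi_n$ share a modulus of continuity. A Borel choice of minimizers defines a strategy with $\sup_y\Phi(y,\gamma(y))\le\Phi_0$. Hence $\Phi_0\ge W$ by (6.2).

Now let $\gamma$ be any strategy. For every $y_1,\dots,y_n$, the set of $y_{n+1}$ for which $\Phi_{n+1}\ge\Phi_n-\delta/N$ along $\gamma$ contains a ball. Its radius $\varrho'>0$ can be chosen independently of $\gamma$, $n$ and $y_1,\dots,y_n$. By Fubini's theorem, these $N$ inequalities hold together on a set of Lebesgue measure at least $|B_{\varrho'}|^N$.

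On this set $\Phi_N\ge W-\delta>W-1$, so $\Phi(y,\gamma(y))\ge W-\delta$. By (6.1) and (6.3),

$$\inf_\gamma Z^\epsilon(\gamma,\mu^\epsilon)\ge|B_{\varrho'}|^Ne^{(W-4\delta)/\epsilon}$$

for small $\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ proves i).

### 6.3 Proof of ii)

We may take $C=\overline G-\underline G$. A set of noise values of measure at most $e^{-(C-o(1))/\epsilon}$ contributes at most $e^{(\underline G+o(1))/\epsilon}$ to $Z^\epsilon$. Since $\underline G\le W$, finitely many such sets can be discarded.

Fix $\delta>0$, and choose $\gamma$ with $\Phi(y,\gamma(y))\le W+\delta$ for all $y$. For a large fixed $\varrho$, discard the set where $|w|>\varrho$ or some $|v_n|>\varrho$. This is allowed by the Gaussian tail bound and by the upper bound for $\mu^\epsilon$. In what remains of (6.1), the variables $(y,z,v)$ range over a fixed compact set.

Cover $B_\varrho$ by finitely many small closed cubes. Choose them so small that, for $(y,z)$ in that range and every $u$, the function $v\mapsto\Lambda(y-v,z,u)$ varies by at most $\delta$ on each product of $N$ cubes. Discard also the set where some $v_n$ lies in a cube on which $\inf k\ge C$.

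Let $F$ be a product of remaining cubes, and let $v^F$ minimize $\bar k$ on $F$. For small $\epsilon$, the upper bound gives

$$(\mu^\epsilon)^{\otimes N}(F)\le e^{-(\bar k(v^F)-\delta)/\epsilon}.$$

Consequently,

$$\int_Fe^{\Lambda(y-v,z,\gamma(y))/\epsilon}\,(\mu^\epsilon)^{\otimes N}(dv)\le e^{(\Phi(y,\gamma(y))+2\delta)/\epsilon}\le e^{(W+3\delta)/\epsilon}.$$

There are finitely many $F$, the function $\Delta$ is bounded on the region considered, and $(y,z)$ ranges over a bounded set. Thus $\limsup\epsilon\log Z^\epsilon(\gamma,\mu^\epsilon)\le W+3\delta$, which proves ii). ∎
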